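# Error Feedback Without Contraction: Memory Bounds for Sparse QAM Updates in Federated Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSFR trains semantic communication modules by keeping $S$ of the $D$ entries of each update, normalizing by the largest magnitude, and rounding stochastically onto square $M$-QAM. Its convergence proof assumes that this compressor is a contraction, which is true only for $S\le(\sqrt M-1)^2$. We study instead the *memory gain*, the worst-case root-mean-square ratio of error memory to input. For $M\ge16$ and $S\le D/2$, the gain is of exact order $\Lambda=D/S+\sqrt{D/M}$. If also $M\ge\ln D$, the best compressor with the same message format has gain $\Theta(D/S+\log D/\log M)$. For QPSK with $S\ge3$, a single update can make the mean-square memory grow exponentially. For $M\ge16$, the $\mathcal O(1/\sqrt T)$ guarantee holds without contraction, provided that memory is never discarded. Its compression term is tight in the worst case for $S\le D/4$, constant learning rates, full participation, one exact local step, and no server step.

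**Index Terms:** Federated learning, semantic communication, error feedback, vector quantization, lower bounds.

## I. Introduction

Semantic communication relies on learned encoders and decoders, which must be retrained as the data change. Federated learning (FL) allows this without collecting the data, but model updates are expensive to transmit. Huh, Kim, and Choi [1] proposed FedSFR, in which one fixed QAM codebook carries both image features and sparsified model updates. Clients store the compression error and add it to their next update.

The analysis in [1] assumes that the compressor $\mathsf C$ satisfies

$$\mathbb E\|\mathbf x-\mathsf C(\mathbf x)\|^2\le(1-\nu)\|\mathbf x\|^2\quad\text{for all }\mathbf x,\qquad 0<\nu\le1. \tag{1}$$

However, square QAM has no zero level, so one large entry puts noise on every other selected entry. For 256-QAM, (1) fails once $S>225$, whereas the experiments in [1] keep $10^5$ or more entries. We ask whether error feedback is stable nevertheless, what replaces $1/\nu$, and how much a different use of the same codebook can gain.

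### A. Related Works

*1) Contraction-Based Approach:* Error feedback [2] was analyzed under (1) in [3], [4], with extensions to heterogeneous clients [5] and partial participation [6]. The closest work is that of Basu *et al.* [7]. They showed that sparsification followed by an unbiased quantizer of relative variance $\omega$ satisfies (1) if $\omega<1$. Otherwise, they divide the message by $1+\omega$. For QAM, this damping gives $1/\nu=\Theta(D/S+D/M)$ and changes the algorithm. Compressors with only local error bounds were treated in [8], using a different algorithm with a decaying scale.

*2) Lower-Bound Approach:* Huang *et al.* [9] proved complexity lower bounds over classes of unbiased and contractive compressors. Berg Thomsen *et al.* [10] gave tight analyses of error feedback over the contractive class. When $(\sqrt M-1)^2<S<D$, the FedSFR compressor belongs to neither class.

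### B. Contributions

- For $M\ge16$ and $S\le D/2$, we prove that the FedSFR compressor has gain $\Theta(D/S+\sqrt{D/M})$. The quantization term is the square root of the one obtained from [7]. When $S$ is proportional to $D$, every scalar damping that restores (1) has gain at least of order $D/M$ for large $D/M$.
- We show that 16-QAM is the smallest square constellation with finite gain when $S\ge3$.
- For $S\le D/2$ and $M\ge\max\{16,\ln D\}$, we determine the order of the best gain over all rules with the same message format.
- We prove convergence without (1) when $M\ge16$ and memory is retained. We give a matching lower bound in the exact-gradient, full-participation setting of Theorem 5. Adding clients does not weaken it.

## II. System Model

Norms are Euclidean unless marked. The symbols $\lesssim$, $\gtrsim$, and $\Theta$ hide absolute constants.

### A. QAM Compression

Let $M=Q^2$ with $Q$ even. At scale $a$, each real component of the constellation takes values in

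$$\mathcal L(a)=\frac{a}{Q-1}\{\pm1,\pm3,\dots,\pm(Q-1)\}.$$

Given $\mathbf x\in\mathbb R^D$, the compressor $\mathsf C$ selects the $S$ entries of largest magnitude, with ties going to the lower index. It sets $a=\|\mathbf x\|_\infty$ and rounds each selected entry, independently and without bias, to one of its two neighbors in $\mathcal L(a)$. An entry already on a level is unchanged, and unselected entries become zero. This is the four-corner rule of [1], whose probabilities factor over the two components. As in [1], the indices and the scale are delivered exactly.

For inputs $\mathbf u_1,\mathbf u_2,\dots$, error feedback starts from $\mathbf m_0=\mathbf 0$ and computes

$$\mathbf x_t=\mathbf m_{t-1}+\mathbf u_t,\qquad \mathbf c_t=\mathsf C(\mathbf x_t),\qquad \mathbf m_t=\mathbf x_t-\mathbf c_t. \tag{2}$$

### B. Federated Learning

There are $K$ clients, and $F=\sum_kp_kF_k$ with nonnegative weights summing to one. In round $t$, a set $\mathcal A_m^{(t)}$ of $K_m$ clients is drawn uniformly and independently of the past. Each of them runs $E_c$ stochastic gradient steps of size $\eta_c$ from $\boldsymbol w^{(t)}$. It feeds $\mathbf u_k^{(t)}$, which is $\eta_c$ times the sum of these gradients, into its own copy of (2). The parameter server computes

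$$\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}-\frac K{K_m}\sum_{k\in\mathcal A_m^{(t)}}p_k\mathbf c_k^{(t)}-\mathbf b^{(t)}, \tag{3}$$

where $\mathbf b^{(t)}$ is the total of $E_s$ feature reconstruction steps of size $\eta_s$.

All other clients keep their memory. The algorithm description in [1] clears the memory of clients that send features, but the virtual-sequence identity in its proof presumes that nothing is discarded. We study the recursion used in that proof.

## III. Memory Gain of Sparse QAM Compression

The *gain* $\Gamma$ of a rule for choosing the messages $\mathbf c_t$ is the smallest constant such that

$$\mathbb E\sum_{t=1}^T\|\mathbf m_t\|^2\le\Gamma^2\sum_{t=1}^T\|\mathbf u_t\|^2 \tag{4}$$

for all $T$ and all deterministic inputs. A bound is *pathwise* if it holds without the expectation, for every rounding outcome. A pathwise bound also applies to inputs that depend on earlier messages.

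### A. Contraction and Damping

The sufficiency in part (a) below is the argument of [7].

**Proposition 1.** *Let $\omega=(S-1)/(Q-1)^2$.*

*(a) $\mathsf C$ satisfies (1) for some $\nu>0$ if and only if $S\le(Q-1)^2$.*

*(b) If $\mathsf C/L$ satisfies (1) for a constant $L>0$, its gain is at least $\frac{1+\omega}2\sqrt{D/S}-1$.*

*Proof:* (a) A largest entry is sent exactly, and each other selected entry has rounding variance at most $a^2/(Q-1)^2$. The selected entries have energy at least $\max\{a^2,S\|\mathbf x\|^2/D\}$. Thus $\omega<1$ gives $\nu=(1-\omega)S/D$. At the first basis vector $\mathbf e_1$, the squared error equals $\omega$.

(b) The mean-square error of $\mathsf C/L$ at $\mathbf e_1$ is $1-2/L+(1+\omega)/L^2$, so $L>(1+\omega)/2$. Take $\mathbf u_t=\mathbf 1/\sqrt D$ and suppose $\Gamma<\infty$. By (4), $\mathbb E\|\mathbf m_T\|/T\to0$. Hence the time average of $\mathbb E\langle\mathbf c_t,\mathbf 1\rangle$ tends to $\sqrt D$. Unbiasedness gives $\mathbb E\langle\mathbf c_t,\mathbf 1\rangle\le\sqrt S\,\mathbb E\|\mathbf x_t\|/L$, and the time average of $\mathbb E\|\mathbf x_t\|$ is at most $\Gamma+1$. ∎

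Sparsity alone imposes the following cost.

**Lemma 1.** *Every rule whose messages have at most $S\le D/2$ nonzero entries has $\Gamma\ge\lfloor D/(2S)\rfloor/\sqrt8$.*

*Proof:* Take $\mathbf u_t=\mathbf 1/\sqrt D$ and $n=\lfloor D/(2S)\rfloor$. Any $n$ consecutive messages miss at least $D/2$ coordinates, so $\|\mathbf m_{t+n}-\mathbf m_t\|^2\ge n^2/2$. Summing over $t$ gives $(T-n)n^2/2\le4\Gamma^2T$. Let $T\to\infty$. ∎

### B. Gain of the FedSFR Compressor

Define $\Lambda=D/S+\sqrt{D/M}$.

**Theorem 1.** *Suppose top-$S$ selection is followed by any quantizer whose error on each selected entry is at most $\lambda\|\mathbf x\|_\infty$, where $\lambda<1$. Then, pathwise,*

$$\Gamma\le\frac{4\lambda\sqrt D}{1-\lambda}+\frac{2D}{(1-\lambda)^2S}+\frac12. \tag{5}$$

*For $\mathsf C$ with $M\ge16$, this holds with $\lambda=2/(Q-1)$ and gives $\Gamma\le32\Lambda$. Conversely, $\Gamma\ge\sqrt{D-1}/(2(Q-1))$. Hence $\Gamma=\Theta(\Lambda)$ whenever $M\ge16$ and $S\le D/2$.*

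*Proof:* See Appendix A. ∎

Quantization can expand the Euclidean norm, while sparsification need not reduce the maximum norm. The proof shows that the two cannot stall together. If many entries exceed the quantization noise, transmission drains the stored energy. If few do, the maximum falls within two rounds.

For QPSK, the rounding error can approach twice the maximum, and stability is lost.

**Theorem 2.** *Let $M=4$ and $3\le S\le D$. If $\mathbf u_1=(2,1,0,\dots,0)$ and $\mathbf u_t=\mathbf 0$ for $t\ge2$, then*

$$\mathbb E\|\mathbf m_t\|^2\ge4\,(7/6)^{\lfloor t/2\rfloor}\qquad\text{for all }t\ge1.$$

*Proof:* See Appendix B. ∎

### C. Proposed Band Compressor

Call a message *admissible* if it has at most $S$ nonzero entries, all in $\mathcal L(a)$ for one scale $a$. Such messages need no more uplink symbols than those of FedSFR.

Let $B=\lceil\ln(4D)/\ln M\rceil$. From the top $S$ entries of $\mathbf x$, the *band compressor* forms $B+1$ admissible candidates:

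1. Their signs, multiplied by the $S$-th largest magnitude.
2. For each $j=1,\dots,B$, those entries with magnitude in $(a_j/Q,a_j]$, where $a_j=Q^{1-j}\|\mathbf x\|$, rounded to the nearest level of $\mathcal L(a_j)$.

It sends the candidate closest to $\mathbf x$. The first candidate resembles sparse ternary compression [11], and the others use the standard decomposition of a vector into geometric bands. The main content of the next theorem is the converse.

**Theorem 3.** *For $M\ge16$, the band compressor has pathwise gain at most $\max\{4D/S,\,32B/3\}$. If also $S\le D/2$ and $M\ge\ln D$, every rule with admissible messages, even a randomized and history-dependent one, has*

$$\Gamma\gtrsim\frac DS+\frac{\ln D}{\ln M}.$$

*Proof:* See Appendix C. ∎

Thus, for $M\ge16$ and $S\le D/2$, the FedSFR compressor has gain of optimal order while $S\lesssim\sqrt{DM}$. Beyond that point, sending more entries does not reduce the order of its gain.

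## IV. Convergence Analysis

We use the three assumptions of [1].

**Assumption 1.** Each $F_k$ is $\beta$-smooth, and $F(\boldsymbol w^{(0)})-\inf F\le\Delta$.

**Assumption 2.** Given the past, each client's stochastic gradient is unbiased.

**Assumption 3.** Given the past, the stochastic gradients have second moments at most $G^2$ at the clients and $G_s^2$ at the server.

Write

$$R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w^{(t)})\|^2,\qquad h=\eta_cE_c,\qquad \mathbf u^{(t)}=\frac K{K_m}\sum_{k\in\mathcal A_m^{(t)}}p_k\mathbf u_k^{(t)}.$$

Let $V$ bound the variance of $\mathbf u^{(t)}/h$ given the past. By Jensen's inequality, $V=(K/K_m)G^2$ is always valid. With exact gradients and full participation, $V=0$.

**Theorem 4.** *Under Assumptions 1–3, suppose the compressor has pathwise gain at most $\Gamma$ and the learning rates are constant with $0<h\le1/\beta$. Then (3) satisfies*

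$$R_T\le\frac{4\Delta}{hT}+4\beta hV+\Big(8\frac{K^2}{K_m^2}\Gamma^2+6\Big)\beta^2h^2G^2+10\Big(\frac{\eta_sE_sG_s}{h}\Big)^2. \tag{6}$$

*Proof:* See Appendix D. ∎

With $\eta_c\propto T^{-1/2}$ and $\eta_s\propto T^{-3/4}$, Theorems 1 and 4 give the $\mathcal O(1/\sqrt T)$ rate of [1] for every $S$ and every $M\ge16$.

Large memories need not imply slow learning, because they could cancel across clients. The next theorem shows that they do not cancel in the worst case, although the clients round independently and without bias.

**Theorem 5.** *Use $\mathsf C$ with $M\ge16$ and $S\le D/4$. Let $K$ be any multiple of four, with $p_k=1/K$, $K_m=K$, $E_c=1$, exact gradients, and no server step. There is an absolute constant $C_1$ such that, for $T\ge C_1\Lambda$ and every constant learning rate $\eta_c=\eta>0$,*

$$\sup R_T\gtrsim\min\Big\{G^2,\ \beta\Delta,\ \frac\Delta{\eta T}+\beta^2\eta^2G^2\Lambda^2\Big\}. \tag{7}$$

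*The supremum is over objectives satisfying Assumptions 1–3. Moreover,*

$$\inf_{\eta\ge0}\ \sup R_T=\Theta\Big(\min\Big\{G^2,\ \beta\Delta,\ \Big(\frac{\beta\Delta G\Lambda}T\Big)^{2/3}\Big\}\Big). \tag{8}$$

*Proof:* See Appendix E. ∎

In this setting, reaching a small target $R_T\le\epsilon^2$ takes $\Theta(\beta\Delta G\Lambda/\epsilon^3)$ rounds. For fixed $M$ and $S/D$, the band compressor reduces this worst-case count by a factor of order at least $\sqrt D/\log D$.

## V. Numerical Results

Table I evaluates the bounds at the CIFAR-10 parameters of [1]: $D=510{,}000$, $S=0.2D$, and $M=256$. Here $\omega\approx453$, whereas contraction requires $\omega<1$. The model is treated as one vector; per-layer selection is covered at the end of Appendix A. No training experiments were run.

**Table I. Proved bounds on the memory gain**

| Compressor | Bound |
|---|---|
| Any scalar damping of $\mathsf C$ satisfying (1) | $\Gamma\ge506$ |
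| FedSFR compressor $\mathsf C$ | $23\le\Gamma\le454$ |
| Band compressor | $\Gamma\le32$ |

The undamped compressor therefore has smaller gain than every contractive rescaling of it. At this model size, our constants do not separate it from the band compressor; that separation is asymptotic.

## VI. Conclusion

For $M\ge16$, the FedSFR compressor needs no contraction assumption, and for $S\le D/2$ its gain is of exact order $D/S+\sqrt{D/M}$. When also $M\ge\ln D$, the same message format permits order $D/S+\log D/\log M$ and no less. The convergence lower bound concerns recursion (3) with this compressor and constant learning rates. Its hard instances are smooth objectives allowed by the assumptions of [1], and whether trained codecs approach this worst case remains open.

## Appendix A: Proof of Theorem 1

*Upper bound.* We derive three inequalities and combine them by a small-gain argument, a standard method in feedback control.

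Let $x_{t,(j)}$ be the $j$-th largest magnitude in $\mathbf x_t$, taken as zero for $j>D$. Let $\mathrm{tail}(\mathbf y)$ be the distance from $\mathbf y$ to the set of $S$-sparse vectors. This function is 1-Lipschitz, and its square is the sum of the $D-S$ smallest squared entries. Define

$$a_t=x_{t,(1)},\quad \gamma_t=\|\mathbf u_t\|,\quad \tau_t=\mathrm{tail}(\mathbf x_t),\quad r_t=\sum_{j=S+1}^{2S}\big(x_{t,(j)}^2-\lambda^2a_t^2\big)_+ .$$

All four are zero for $t\le0$.

First, selected coordinates have residual magnitude at most $\lambda a_t$. The unselected ranks form at most $D/S$ consecutive groups of size at most $S$. In each group, the total excess of the squared entries over $\lambda^2a_t^2$ is at most $r_t$. Hence

$$\|\mathbf m_t\|^2\le D\lambda^2a_t^2+(D/S)\,r_t. \tag{9}$$

Second, start with the $D-S$ unselected coordinates. Replace each one that contributes to $r_t$ by a distinct selected coordinate. This shows $\mathrm{tail}(\mathbf m_t)^2\le\tau_t^2-r_t$, so

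$$\tau_{t+1}^2\le\tau_t^2-r_t+2\|\mathbf m_t\|\gamma_{t+1}+\gamma_{t+1}^2. \tag{10}$$

Third, put $z_t=\max\{\lambda a_t,x_{t,(2S+1)}\}$, so that $z_t\le\lambda a_t+\sqrt{r_t/S}$. At most $S$ entries of $\mathbf m_t$ exceed $z_t$ in magnitude. Therefore every unselected entry of $\mathbf x_{t+1}$ has magnitude at most $z_t+\gamma_{t+1}$. The selected residuals obey the same bound, because $a_{t+1}\le a_t+\gamma_{t+1}$. It follows that

$$a_{t+2}\le\lambda a_t+\sqrt{r_t/S}+\gamma_{t+1}+\gamma_{t+2}. \tag{11}$$

Let $U^2=\sum_{t\le T}\gamma_t^2$, which we may assume positive. Set

$$Y^2=U^{-2}\sum_{t\le T}\|\mathbf m_t\|^2,\qquad A^2=U^{-2}\sum_{t\le T}a_t^2,\qquad R=U^{-2}\sum_{t\le T}r_t.$$

Summing (10), with $r_T\le\tau_T^2$ and Cauchy–Schwarz, gives $R\le2Y+1$. Minkowski's inequality in (11) gives $(1-\lambda)A\le\sqrt{R/S}+2$. Substituting into (9),

$$Y\le\lambda\sqrt D\,A+\sqrt{DR/S}\le\frac{2\lambda\sqrt D}{1-\lambda}+\sqrt{W(2Y+1)},\qquad W=\frac{D}{(1-\lambda)^2S}.$$

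Since $\sqrt{W(2Y+1)}\le W+(2Y+1)/4$, we obtain (5). For $\lambda=2/(Q-1)$ and $Q\ge4$, its right side is at most $32\sqrt D/Q+18D/S+1/2\le32\Lambda$.

*Lower bound.* Let $\ell=1/(Q-1)$. Take $\mathbf u_1=(1,\ell/2,\dots,\ell/2)$ and $\mathbf u_t=\mathbf e_1$ for $t\ge2$. By induction, the first entry is sent exactly, the other magnitudes stay at most $2\ell<1$, and the scale is always one.

Every message entry is then a multiple of $\ell$. Each of the last $D-1$ memory entries remains congruent to $\ell/2$ modulo $\ell$, so $\|\mathbf m_t\|\ge\sqrt{D-1}\,\ell/2$. Let $T\to\infty$ in (4). Lemma 1 supplies the term $D/S$. ∎

*Per-layer selection.* Suppose layer $j$ keeps $S_j\ge S_{\min}$ of its $D_j\le\rho S_j$ entries, and all layers share one scale. Sum $\tau_t^2$ and $r_t$ over the layers. Then (10) is unchanged, (9) holds with $\rho$ in place of $D/S$, and (11) holds with $S_{\min}$ in place of $S$. The middle term of (5) becomes $2\big(\sqrt\rho+\frac{\lambda}{1-\lambda}\sqrt{D/S_{\min}}\big)^2$.

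## Appendix B: Proof of Theorem 2

A largest entry always has zero residual. By induction, $\mathbf x_t$ has at most $S-1$ nonzero entries. Thus all of them, and at least one zero, are selected.

Let $a$ and $a'$ be the current and next scales. A selected entry of magnitude $b$ leaves a residual of magnitude

$$a-b\ \text{ with probability }\frac{a+b}{2a},\qquad a+b\ \text{ with probability }\frac{a-b}{2a}.$$

A selected zero leaves magnitude $a$, so $a\le a'\le2a$.

Track an entry with magnitude $0<b<a$, starting from $(a,b)=(2,1)$, and let $\Phi=b(a-b)$.

- In the first outcome, keep tracking that entry. Then $b'=a-b$ and $\Phi'\ge\Phi$.
- In the second outcome, track a former selected zero. Then $b'=a$ and $a'\ge a+b$, so $\Phi'\ge ab$.

In both cases $0<b'<a'$. Given the current state,

$$\mathbb E\Phi'\ge\frac{a+b}{2a}\Phi+\frac{a-b}{2a}ab=\Big(1+\frac b{2a}\Big)\Phi.$$

If $b/a<1/3$, then $b'/a'\ge1/3$ in either outcome. Hence $\mathbb E\Phi_{t+2}\ge\frac76\mathbb E\Phi_t$, and also $\mathbb E\Phi_{t+1}\ge\mathbb E\Phi_t$. Finally, $\Phi_1=1$ and $\|\mathbf m_t\|^2\ge a_{t+1}^2\ge4\Phi_{t+1}$. ∎

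## Appendix C: Proof of Theorem 3

*Upper bound.* Let $\|\mathbf x\|=1$. If the entries outside the top $S$ have energy at least $1/2$, the $S$-th largest squared entry is at least $1/(2D)$. Subtracting the first candidate then reduces the squared norm by at least $S/(2D)$.

Otherwise, the top $S$ entries have energy above $1/2$. Entries of magnitude at most $Q^{-B}\le1/(2\sqrt D)$ contribute at most $1/4$, so some band has energy at least $1/(4B)$.

Within a band, nearest rounding has relative error at most $1/2$. Indeed, consecutive positive levels have ratio at most three, and below the smallest level the relative error is at most $1/(Q-1)$. This candidate reduces the squared norm by at least $3/(16B)$.

Thus $\|\mathbf m_t\|\le\sqrt{1-\nu}\,(\|\mathbf m_{t-1}\|+\|\mathbf u_t\|)$ with $\nu=\min\{S/(2D),3/(16B)\}$. Minkowski's inequality gives $\Gamma\le2/\nu$.

*Lower bound.* Put $R=M^4$ and $n=\lfloor\ln D/(16\ln M)\rfloor$. By Lemma 1, it suffices to prove $\Gamma>n/16$ when $n\ge1$.

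Choose disjoint blocks of sizes $R^{2j}$ for $j=0,\dots,2n-1$. They fit because $R^{4n}\le D$. Use the constant unit-norm input equal to $\alpha_j=R^{-j}/\sqrt{2n}$ on block $j$ and zero elsewhere.

Consider rounds $t+1,\dots,t+n$. The intervals $(\alpha_j/2,R\alpha_j/2]$ are disjoint, so at least $n$ of them contain none of the $n$ message scales. Fix such a block $j$. Each message $\mathbf c_s$ is of one of two kinds:

- All its entries have magnitude at most $\alpha_j/2$.
- All its nonzero entries have magnitude at least $R\alpha_j/(2Q)$. It then touches at most a fraction $8Mn\|\mathbf c_s\|^2/R^2$ of the block.

Suppose $\sum_s\|\mathbf c_s\|^2\le R^2/(16Mn)$. Then at least half of the block avoids all messages of the second kind, and each such memory entry increases by at least $n\alpha_j/2$. The block contributes at least $n/16$ to $\|\mathbf m_{t+n}-\mathbf m_t\|^2$. Consequently, in every case,

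$$\frac{16}{n^2}\|\mathbf m_{t+n}-\mathbf m_t\|^2+\frac{16Mn}{R^2}\sum_{s=t+1}^{t+n}\|\mathbf c_s\|^2\ge1.$$

By (2) and (4), $\mathbb E\sum_{s\le T}\|\mathbf c_s\|^2\le(1+2\Gamma)^2T$. Taking expectations, averaging over $t$, and letting $T\to\infty$ gives

$$\frac{64\Gamma^2}{n^2}+\frac{16Mn^2(1+2\Gamma)^2}{R^2}\ge1.$$

If $\Gamma\le n/16$, then $1\le n\le\ln D\le M$ makes the left side at most $1/4+21/M^3<1$, a contradiction. ∎

## Appendix D: Proof of Theorem 4

We use the virtual sequence of [3], [4]. Let $\mathbf m_k^{(t)}$ be the memory of client $k$ before round $t$, and set

$$\tilde{\boldsymbol w}^{(t)}=\boldsymbol w^{(t)}-\frac K{K_m}\sum_kp_k\mathbf m_k^{(t)}.$$

Then $\tilde{\boldsymbol w}^{(t+1)}=\tilde{\boldsymbol w}^{(t)}-\mathbf u^{(t)}-\mathbf b^{(t)}$.

Apply the pathwise gain to the rounds in which client $k$ uploads:

$$\sum_{t<T}\mathbb 1\{k\in\mathcal A_m^{(t)}\}\|\mathbf m_k^{(t)}\|^2\le\Gamma^2\sum_{t<T}\mathbb 1\{k\in\mathcal A_m^{(t)}\}\|\mathbf u_k^{(t)}\|^2.$$

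Participation is independent of the past, so $\frac1T\sum_t\mathbb E\|\mathbf m_k^{(t)}\|^2\le\Gamma^2h^2G^2$. By Jensen's inequality,

$$W:=\frac1T\sum_{t<T}\mathbb E\|\tilde{\boldsymbol w}^{(t)}-\boldsymbol w^{(t)}\|^2\le\frac{K^2}{K_m^2}\Gamma^2h^2G^2.$$

Let $\mathbb E_t$ condition on the past. Write $\mathbf v_t=\mathbb E_t[\mathbf u^{(t)}+\mathbf b^{(t)}]/h$, $\mathbf g_t=\nabla F(\tilde{\boldsymbol w}^{(t)})$, and $b=\eta_sE_sG_s$. Smoothness and $\beta h\le1$ give

$$\mathbb E_tF(\tilde{\boldsymbol w}^{(t+1)})\le F(\tilde{\boldsymbol w}^{(t)})-\frac h2\|\mathbf g_t\|^2+\frac h2\|\mathbf g_t-\mathbf v_t\|^2+\beta(h^2V+b^2).$$

Each local iterate is within mean-square distance $h^2G^2$ of $\boldsymbol w^{(t)}$. Hence the time average of $\mathbb E\|\mathbf g_t-\mathbf v_t\|^2$ is at most $3(\beta^2W+\beta^2h^2G^2+b^2/h^2)$. Telescoping yields

$$\frac1T\sum_t\mathbb E\|\mathbf g_t\|^2\le\frac{2\Delta}{hT}+2\beta hV+3\beta^2W+3\beta^2h^2G^2+\frac{5b^2}{h^2}.$$

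Since $R_T$ is at most twice the left side plus $2\beta^2W$, (6) follows. ∎

## Appendix E: Proof of Theorem 5

The construction uses clients whose gradients cancel but whose expected memories do not.

**Lemma 2.** *Let $M\ge16$ and $S\le D/4$. There are vectors $\mathbf q_1,\mathbf q_2,\mathbf q_3$ of norm at most $G$ with sum zero, and an integer $1\le\tau\lesssim\Lambda$, with the following property. Run (2) separately on each constant input $\mathbf q_j$, and let $\boldsymbol\mu_t$ be the sum of the three expected memories. For $T\ge C_1\Lambda$, with $C_1$ a sufficiently large absolute constant,*

$$\frac1{T-\tau}\sum_{t=0}^{T-\tau-1}\|\boldsymbol\mu_{t+\tau}-\boldsymbol\mu_t\|\gtrsim\Lambda G.$$

*Proof:* See Appendix F. ∎

*The compression term.* Split the clients into four equal groups. Group $j\le3$ has objective $\langle\mathbf q_j,\boldsymbol w\rangle$. Group 4 has the Huber function $H$ with $H(\mathbf 0)=0$, whose gradient is the projection of $\beta\boldsymbol w$ onto the ball of radius $G$. Then $F=H/4$, and Assumptions 1–3 hold with $\boldsymbol w^{(0)}=\mathbf 0$.

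The compressor is positively homogeneous, so we divide all memories by $\eta$. Let $\mathbf d_t$ be the sum of the average memories of groups 1–3, so that $\mathbb E\mathbf d_t=\boldsymbol\mu_t$. Let $\mathbf n_t$ be the average memory of group 4. By (2) and (3),

$$\frac4\eta(\boldsymbol w^{(t+\tau)}-\boldsymbol w^{(t)})=(\mathbf d_{t+\tau}-\mathbf d_t)+\Big(\mathbf n_{t+\tau}-\mathbf n_t-\sum_{s=t}^{t+\tau-1}\nabla H(\boldsymbol w^{(s)})\Big). \tag{12}$$

Put $\epsilon^2=16R_T$, the time average of $\mathbb E\|\nabla H(\boldsymbol w^{(t)})\|^2$. Take $C_1$ large enough that $T\ge2\tau$, and draw $t$ uniformly from $\{0,\dots,T-\tau-1\}$.

The first bracket in (12) has mean norm $\gtrsim\Lambda G$ by Lemma 2. It has root-mean-square norm $\lesssim\Lambda G$ by Theorem 1. The pathwise bound of Theorem 1 shows that the second bracket has root-mean-square norm at most $\sqrt2(2\Gamma+\tau)\epsilon\lesssim\Lambda\epsilon$.

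Therefore either $\epsilon\gtrsim G$, or $Z=\|\boldsymbol w^{(t+\tau)}-\boldsymbol w^{(t)}\|$ satisfies

$$\mathbb EZ\gtrsim\eta\Lambda G,\qquad\mathbb EZ^2\lesssim(\eta\Lambda G)^2.$$

In the latter case, the Paley–Zygmund inequality $\Pr(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ applies. With probability bounded below, one of the two iterates has norm $\gtrsim\eta\Lambda G$. Since $\|\nabla H(\boldsymbol w)\|=\min\{G,\beta\|\boldsymbol w\|\}$, both cases give

$$R_T\gtrsim\min\{G^2,\beta^2\eta^2G^2\Lambda^2\}.$$

*The optimization term.* Let $\delta^2=\min\{G^2,\beta\Delta,\Delta/(2\eta T)\}$. Let $\mathbf v$ be the unit vector that is constant and positive on the first $S$ coordinates and zero elsewhere. Give every client the objective $f(\langle\mathbf v,\boldsymbol w\rangle)$, where $f'=-\delta$ up to $\Delta/(2\delta)$, after which $f'$ rises with slope $\beta$ to zero and stays there.

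From $\boldsymbol w^{(0)}=\mathbf 0$, the optimality gap is $\Delta/2+\delta^2/(2\beta)\le\Delta$. Compression is exact, and all $T$ iterates remain in the linear part. Hence $R_T=\delta^2$. The worse of the two instances proves (7).

*The optimized rate.* For every $\eta>0$,

$$\frac\Delta{\eta T}+\beta^2\eta^2G^2\Lambda^2\ge\Big(\frac{\beta\Delta G\Lambda}{T}\Big)^{2/3}.$$

For $\eta=0$, use the second instance with $\delta^2=\min\{G^2,\beta\Delta\}$. This proves the lower bound in (8).

For the upper bound, $R_T\le G^2$ always, and $\eta=0$ gives $R_T\le2\beta\Delta$. If $(\beta\Delta G\Lambda/T)^{2/3}\le G^2$, then $\eta=(\Delta/(\beta^2G^2\Lambda^2T))^{1/3}$ is at most $1/\beta$. Apply (6) with $V=0$ and $\Gamma=32\Lambda$. ∎

## Appendix F: Proof of Lemma 2

Fix $C_0=4000$.

**Case 1: $\sqrt{D/M}\le C_0D/S$.** Let $k=\lfloor D/(2S)\rfloor$, which is $\Theta(\Lambda)$. Take $2k$ consecutive blocks of size $S$, and put $A=G/\sqrt{2kS}$. Let $\mathbf q_1=A$ on all these blocks, $\mathbf q_2=-A$ on the first $k$, and $\mathbf q_3=-A$ on the last $k$, with zeros elsewhere.

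Each run selects its blocks cyclically, and rounding is exact. For $t\ge2k$, every entry of $\boldsymbol\mu_t$ in block $j$ equals

$$A\big[((t-j)\bmod2k)-((t-j)\bmod k)\big].$$

After $\tau=k$ rounds, this changes by $\pm kA$. Hence $\|\boldsymbol\mu_{t+\tau}-\boldsymbol\mu_t\|=kG$ for all $t\ge2k$.

**Case 2: $\sqrt{D/M}>C_0D/S$.** Define

$$d=S\Big\lfloor\frac{D-1}S\Big\rfloor,\quad a=\frac G2,\quad\ell=\frac a{Q-1},\quad P=4\Big\lceil\frac{\sqrt D}{4(Q-1)}\Big\rceil,\quad A=\frac\ell P.$$

Then $S\ge2$, $P=\Theta(\Lambda)$, $A\sqrt d\le G/2$, and

$$d-S+1\ge D/2,\qquad P(S-1)\ge C_0D/2. \tag{13}$$

Call coordinates $2,\dots,d+1$ the *bulk*, with indicator vector $\mathbf 1_{\rm b}$. Set

$$\mathbf q_1=a\mathbf e_1+A\mathbf 1_{\rm b},\qquad\mathbf q_2=-a\mathbf e_1,\qquad\mathbf q_3=-A\mathbf 1_{\rm b}.$$

Coordinates beyond $d+1$ are never selected. Run 2 always selects the first $S$ coordinates, so its expected memory is zero. Run 3 cycles exactly through blocks of size $S$, so its memory has norm at most $(D/S)G/2$.

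We show that the expected memory of run 1 follows a sawtooth, as in sigma-delta modulation with a constant input [12].

*Step 1: The scale is always $a$.* Since $a\ge3\ell$, it suffices to show that bulk entries of $\mathbf x_t$ stay in $[-2\ell,3\ell]$. While this holds, selected entries leave residuals in $[-2\ell,2\ell]$, and unselected bulk entries increase by $A$ per round.

Suppose that some bulk entry is the first to exceed $3\ell$. It was then unselected and above $2\ell$ in each of the preceding $P$ rounds. Any other bulk entry selected in those rounds drops below it in magnitude and stays below, so is selected at most once. This forces $P(S-1)\le d$, contradicting (13).

Thus coordinate 1 is always sent exactly, and $S-1$ bulk entries are sent as odd multiples of $\ell$.

*Step 2: The unselected entries synchronize.* Fix $j\ge1$ and consider the rounds $t=jP+r$ with $|r|<P/2$. Each bulk entry of $\mathbf x_t$ or $\mathbf m_t$ has the form $rA+N\ell$ for an integer $N$. Adding the next input leaves $N$ unchanged. Since $|rA|<\ell/2$, entries with $N=0$ have strictly smaller magnitude than all others.

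Give an entry weight 0 if $N=0$, weight 1 if $N$ is odd, and weight 2 otherwise. Transmission flips the parity of $N$. If $N$ is odd, unbiasedness makes the residual equal to $rA$ with probability $1-|rA|/(2\ell)\ge3/4$. Hence selecting an entry with $N\ne0$ lowers its expected weight by at least $1/2$.

Call a round *crowded* if at least $S$ bulk entries of $\mathbf x_t$ have $N\ne0$. A crowded round lowers the expected total weight by at least $(S-1)/2$. In an uncrowded round, all such entries are selected, so the remaining rounds of this period are also uncrowded.

The initial weight is at most $2d$, so the expected number of crowded rounds is at most $4d/(S-1)$. For $r\ge-P/4$, Markov's inequality and (13) give

$$\Pr(\text{round }jP+r\text{ is crowded})\le\frac{16d}{P(S-1)}\le\frac{32}{C_0}.$$

*Step 3: The expected memory oscillates.* Selected residuals have mean zero. In an uncrowded round, all $d-S+1$ unselected bulk entries equal $rA$. In any round of the period, they differ from $rA$ by at most $3.5\ell$. Therefore, for $|r|\le P/4$,

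$$\big|\mathbb E\langle\mathbf 1_{\rm b},\mathbf m_{jP+r}\rangle-(d-S+1)rA\big|\le112D\ell/C_0.$$

Take $\tau=P/4$ and $t=jP+r$ with $-P/4\le r\le0$. By (13),

$$\mathbb E\langle\mathbf 1_{\rm b},\mathbf m_{t+\tau}-\mathbf m_t\rangle\ge\frac{D\ell}8-\frac{224D\ell}{C_0}\ge\frac{D\ell}{16}.$$

Applying Cauchy–Schwarz and including the other two runs,

$$\|\boldsymbol\mu_{t+\tau}-\boldsymbol\mu_t\|\ge\frac G{32}\sqrt{\frac DM}-\frac DSG\ge\frac G{64}\sqrt{\frac DM}\gtrsim\Lambda G.$$

This holds for at least a quarter of the times in each period, which proves the lemma. ∎
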